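# A sharp threshold in the long-time law of large numbers for point processes with bounded last-arrival-time dependent intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a point process whose intensity is bounded by $C$ and is otherwise an arbitrary function of the present time and the last arrival time. We ask whether a single such process obeys a law of large numbers, uniformly over the subintervals of a long time interval. Suppose that the times between arrivals have conditional means at most $\mu$ and uniformly bounded conditional moments of some order $q>2$. We prove that the law holds for all such intensities if and only if $C\mu\le2$. In that case the convergence is complete, and the fluctuations are at most of the order of the square root of the time. Assuming only the bound $C$, we also determine all fluid limits. They are the limits of finite Markov fluid models in which the speeds of all the states add up to at most $C$.

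2020 MSC: Primary 60F15; Secondary 60G55, 60K05, 60F17.

## 1. Introduction.

Fix $C>0$. Put $\Delta=\{(s,t)\mid 0\le s\le t<\infty\}$ and $\Delta_T=\{(s,t)\in\Delta\mid t\le T\}$, and let $\mathcal W$ be the set of Borel functions $w:\Delta\to[0,C]$. For $w\in\mathcal W$ and $s\ge0$, the *lifetime* $\xi_s\in(0,\infty]$ has the law
$$
\mathrm P[\xi_s>x]=\exp\Big(-\int_s^{s+x}w(s,u)\,du\Big),\qquad x\ge0 .
$$
The arrival times form a Markov chain which starts at $\tau_0=0$ and moves from $s$ to $s+\xi_s$. The counting process $Z(t)=\#\{k\ge1\mid\tau_k\le t\}$ is the point process with last-arrival-time dependent intensity $w$ of Hattori [6]. We write $Z(t_1,t_2)=Z(t_2)-Z(t_1)$, and $\|\cdot\|_q$ for the $L^q$ norm.

Hattori [7] proved a law of large numbers for the average of $N$ independent processes of this kind, uniform on $\Delta_T$, with $T$ fixed and $N\to\infty$. His illustration is a building with many lamps, where the quality of a bulb depends on its date of installation. We ask what happens when $T$ grows, and in particular whether the law holds for a single lamp.

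Let $\mathcal W(\mu,q,M)$ be the set of $w\in\mathcal W$ such that $\mathrm E[\xi_s]\le\mu$ and $\|\xi_s\|_q\le M$ for all $s\ge0$. The answer depends on the product $C\mu$, which is always at least $1$.

**Theorem 1.** (i) *Let $C\mu\le2$, $q>2$ and $M>0$. Let $Z_1,\dots,Z_N$ be independent, with intensities in $\mathcal W(\mu,q,M)$, and put $Y=\frac1N\sum_{i=1}^NZ_i$. Then*
$$
\Big\|\sup_{(t_1,t_2)\in\Delta_T}\big|Y(t_1,t_2)-\mathrm E[Y(t_1,t_2)]\big|\Big\|_q\le K\sqrt{\frac{CT}N},\qquad T\ge\frac1C,\ \ N\ge1, \tag{1}
$$
*where $K$ depends only on $q$ and $CM$. In particular, if $Z^{(n)}$, $n\in\mathbb N$, have intensities in $\mathcal W(\mu,q,M)$, then, whatever their joint law,*
$$
\lim_{n\to\infty}\frac1n\sup_{(t_1,t_2)\in\Delta_n}\big|Z^{(n)}(t_1,t_2)-\mathrm E[Z^{(n)}(t_1,t_2)]\big|=0\quad\text{a.s.} \tag{2}
$$

(ii) *Let $C\mu>2$. There is a smooth $w\in\mathcal W$, periodic in each variable, whose lifetimes have means at most $\mu$ and uniformly exponential tails, such that $Z(t)/t$ converges a.s. to a non-constant random variable. For $Z^{(n)}=Z$, (2) fails even in probability.* ◇

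Two comparisons explain the value $2$. For inhomogeneous Poisson processes and for ordinary renewal processes, the law of large numbers needs no restriction on $C\mu$. If instead the intensity may depend on the whole past, the law can fail as soon as $C\mu>1$: take a Poisson process with a random rate in $[1/\mu,C]$. A process which remembers only its last arrival time lies between these cases. It can keep information for a long time by storing it in the fine position of its arrivals, but this costs intensity.

The next theorem makes the cost precise. Given $w^{(n)}\in\mathcal W$, put
$$
X_n(t)=\frac1nZ^{(n)}(nt),\qquad 0\le t\le1 .
$$
This sequence is tight in the Skorokhod space. We call its subsequential limits in law *fluid limits*. They are non-decreasing and $C$-Lipschitz.

Let $J_1,\dots,J_m$ be a Markov chain, not necessarily homogeneous, with $J_i$ in a finite set $\Lambda_i$. Let the *speeds* $v_i:\Lambda_i\to[0,\infty)$ satisfy
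$$
\sum_{j\in\Lambda_i}v_i(j)\le C,\qquad i=1,\dots,m. \tag{3}
$$
We call the continuous process which starts at $0$ and has slope $v_i(J_i)$ on $I_i=(\frac{i-1}m,\frac im)$ an *admissible Markov fluid*.

**Theorem 2.** (i) *Let $X$ be a fluid limit. For almost every $t$, the derivative $X'(t)$ exists a.s., and the support $\Sigma_t$ of its law satisfies*
$$
\sum_{v\in\Sigma_t}v\le C. \tag{4}
$$

(ii) *A process is a fluid limit if and only if it is a limit in law of admissible Markov fluids.*

(iii) *Let $\mu>0$. The fluid limits of the sequences $w^{(n)}\in\mathcal W$ which satisfy*
$$
\{\xi^{(n)}_s\mid n\in\mathbb N,\ s\ge0\}\text{ is uniformly integrable},\qquad \limsup_{n\to\infty}\,\sup_{s\ge0}\mathrm E[\xi_s^{(n)}]\le\mu \tag{5}
$$
*are exactly the limits in law of admissible Markov fluids whose speeds are all at least $1/\mu$.*

*In* (ii) *and* (iii), *each limit can be obtained along the full sequence and with smooth intensities.* ◇

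The sum in (4) is not weighted by probabilities. Thus the law of $X'(t)$ is purely atomic, and at most one of its atoms exceeds $C/2$. The chains in (iii) have at most $\lfloor C\mu\rfloor$ states at each step. We also obtain the exact size of the worst failure of the law of large numbers.

**Corollary 3.** *If $w^{(n)}\in\mathcal W$ satisfy (5), then*
$$
\limsup_{n\to\infty}\frac1n\Big\|\sup_{(t_1,t_2)\in\Delta_n}\big|Z^{(n)}(t_1,t_2)-\mathrm E[Z^{(n)}(t_1,t_2)]\big|\Big\|_2\le\Big(\frac C2-\frac1\mu\Big)_+ .
$$
*For each $\mu>2/C$, equality holds for some such sequence.* ◇

The closest long-time results known to us rest on a minorization. Cormier [3] proves exponential renewal theorems for the same model when $w$ is periodic and lies between two positive constants. Bansaye, Cloez and Gabriel [1] treat time-varying renewal equations by generalized Doeblin conditions. We assume no positive lower bound on $w$, no periodicity and no continuity.

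For finite inhomogeneous Markov chains, it is known that occupation averages can have random limits [4]. Such chains also split into asymptotically separate classes, by the theorem of Blackwell, Cohn and Sonin (see [10]). Theorem 2 is in the spirit of that theorem. Here, however, the state space is a continuum, and the finite chains and the constraint (3) arise from the bound on the intensity. To our knowledge, the threshold and the classification are new.

The tools are standard. We use Poisson thinning [9, 2], Wald's argument and martingale inequalities. Our use of the conditional law of the future as a state goes back to Knight [8].

We prove Theorem 1(i) in §2 and the necessary conditions of Theorem 2 in §3. The constructions which complete both theorems are in §4.

## 2. Doubly uniform bounds up to the threshold.

We begin with the coupling used throughout. Let $\Pi$ be a Poisson random measure on $(0,\infty)\times[0,C]$ with Lebesgue intensity, and let $(\mathcal G_t)$ be its filtration. Write $\Pi(a,b]$ for the number of atoms with time coordinate in $(a,b]$.

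For $0\le s\le a$, the *copy started from $(s,a)$* is defined as follows. Its state at time $a$ is $S(a)=s$. It examines the atoms $(t,y)$ with $t>a$ in order of time, and accepts those with $y<w(S(t-),t)$. At an accepted atom the state becomes $S(t)=t$, and otherwise the state stays constant. The construction and the strong Markov property of $\Pi$ give three facts.

* **(T1)** Let $s=\tau_0<\tau_1<\cdots$ be the successive states of the copy started from $(s,s)$. They are stopping times. Given $\mathcal G_{\tau_k}$, with $\tau_k=u<\infty$, the difference $\tau_{k+1}-\tau_k$ has the law of $\xi_u$. We realize $Z$ as the copy started from $(0,0)$, so that $Z(a,b)\le\Pi(a,b]$.
* **(T2)** Given $\mathcal G_a$, with $S(a)=s$, the evolution of $Z$ after time $a$ has the law of the copy started from $(s,a)$.
* **(T3)** Two copies which accept the same atom coincide from then on.

In the rest of this section we take $C=1$, as we may by the time change $t\mapsto Ct$. The letter $K$ denotes constants depending only on $q$ and $M$.

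**Proposition 4.** *Let $C=1$, $q>2$ and $w\in\mathcal W(2,q,M)$. If $t_2-t_1\ge1$, then*
$$
\big\|Z(t_1,t_2)-\mathrm E[Z(t_1,t_2)]\big\|_q\le K\sqrt{t_2-t_1}.\qquad\diamond
$$

The threshold enters only through the next lemma. For $s\le t$, let $U(s,t)$ be the expected number of atoms accepted during $(s,t]$ by the copy started from $(s,s)$.

**Lemma 5.** *Let $C=1$, and suppose that $\mathrm E[\xi_u]\le2$ for all $u\geq 0$. Then*
$$
|U(s,t)-U(s',t)|\le3+s'-s,\qquad 0\le s\le s'\le t.\qquad\diamond
$$

*Proof.* Run the copies started from $(s,s)$ and $(s',s')$ with the same $\Pi$. Let $\sigma\le\infty$ be the first time at which they accept the same atom. Put $\rho=\sigma\wedge t$, a bounded stopping time with $\rho\ge s'$. Let $A$ and $A'$ be the numbers of atoms which the two copies accept up to and including time $\rho$. By (T3),
$$
U(s,t)-U(s',t)=\mathrm E[A]-\mathrm E[A'].
$$
At most one atom is counted in both $A$ and $A'$. Hence optional stopping gives
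$$
\mathrm E[A]+\mathrm E[A']\le\mathrm E\big[\Pi(s,\rho]\big]+1=\mathrm E[\rho]-s+1. \tag{6}
$$
For the first copy,
$$
\rho-s\le\sum_{k\ge0}\mathbf 1_{\{\tau_k\le\rho\}}(\tau_{k+1}-\tau_k).
$$
Since $\{\tau_k\le\rho\}\in\mathcal G_{\tau_k}$, (T1) bounds the expectation of the right-hand side by $2\mathrm E[A+1]$. The same argument applies to the second copy, so
$$
2\mathrm E[A]\ge\mathrm E[\rho]-s-2,\qquad 2\mathrm E[A']\ge\mathrm E[\rho]-s'-2. \tag{7}
$$
Subtract each inequality of (7) from (6). The term $\mathrm E[\rho]$ cancels, leaving $\mathrm E[A']-\mathrm E[A]\le3$ and $\mathrm E[A]-\mathrm E[A']\le3+s'-s$. □

The proof does not need the two copies ever to meet. This is why it covers the critical value $C\mu=2$.

We shall use Rosenthal's inequality for martingales [5, Theorem 2.12]. Let $q\ge2$, and let $D_k$ be $\mathcal F_{k+1}$-measurable with $\mathrm E[D_k\mid\mathcal F_k]=0$. Then, for finite sums and a constant $c_q$ depending only on $q$,
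$$
\mathrm E\Big[\Big|\sum_kD_k\Big|^q\Big]\le c_q\,\mathrm E\Big[\Big(\sum_k\mathrm E[D_k^2\mid\mathcal F_k]\Big)^{q/2}+\sum_k|D_k|^q\Big]. \tag{8}
$$

*Proof of Proposition 4.* Put $L=t_2-t_1$. Define $g(s)=1+U(s,t_2)$ for $s\le t_2$, and $g(s)=0$ for $s>t_2$. Lemma 5 and the bound $U(s,t_2)\le t_2-s$ give
$$
|g(s)-g(s')|\le3+|s-s'|,\qquad s,s'\ge0 .
$$
Let $\theta_0<\theta_1<\cdots$ be the arrival times after $t_1$, and put
$$
D_k=\mathbf 1_{\{\theta_k\le t_2\}}\big(1+g(\theta_{k+1})-g(\theta_k)\big).
$$
For $s\le t_2$ we have $U(s,t_2)=\mathrm E[g(s+\xi_s)]$, and therefore $\mathrm E[D_k\mid\mathcal G_{\theta_k}]=0$. Moreover,
$$
\sum_{k\ge0}D_k=Z(t_1,t_2)-g(\theta_0),\qquad |D_k|\le\mathbf 1_{\{\theta_k\le t_2\}}(4+\theta_{k+1}-\theta_k).
$$
The variable $Z(t_1,t_2)$ is dominated by a Poisson variable of mean $L\ge1$. So (8) and Fatou's lemma yield
$$
\mathrm E\big[|Z(t_1,t_2)-g(\theta_0)|^q\big]\le c_q(4+M)^q\,\mathrm E\big[Z(t_1,t_2)^{q/2}+Z(t_1,t_2)\big]\le KL^{q/2}. \tag{9}
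$$

It remains to replace $g(\theta_0)$ by a constant. Put $R=\theta_0-t_1$. The times $\tau_k$ with $k\ge1$ are times of atoms of $\Pi$. Hence, for $x\ge1$,
$$
\begin{aligned}
\mathrm P[R>x]&=\sum_{k\ge0}\mathrm P[\tau_k\le t_1,\ \tau_{k+1}>t_1+x]
\le M^q\,\mathrm E\Big[\sum_{k\ge0}\frac{\mathbf 1_{\{\tau_k\le t_1\}}}{(t_1-\tau_k+x)^{q}}\Big]\\
&\le M^q\Big(x^{-q}+\int_0^\infty(u+x)^{-q}\,du\Big)\le2M^qx^{1-q}.
\end{aligned}
$$
It follows that $\mathrm E[(R\wedge L)^q]\le1+2qM^qL$. Also $|g(\theta_0)-g(t_1)|\le3+R\wedge L$, where for $R>L$ we use $g(\theta_0)=0$ and $g(t_1)\le1+L$. Together with (9), this gives $\|Z(t_1,t_2)-g(t_1)\|_q\le K\sqrt L$. Centering at the mean instead of $g(t_1)$ at most doubles the norm. □

*Proof of Theorem 1(i).* Put $W(t)=\sum_{i=1}^N(Z_i(t)-\mathrm E[Z_i(t)])$. Proposition 4 and (8), applied to the independent summands, give
$$
\|W(t_2)-W(t_1)\|_q\le K\sqrt{N(t_2-t_1)},\qquad t_2-t_1\ge1. \tag{10}
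$$
On intervals of unit length we have
$$
\Big\|\sup_{0\le h\le1}|W(a+h)-W(a)|\Big\|_q\le K\sqrt N,\qquad a\ge0. \tag{11}
$$

The bound (11) is a standard consequence of monotonicity, and we recall the argument. Put $A_i(h)=Z_i(a,a+h)$. By symmetrization it suffices to bound $\sup_h|\sum_i\varepsilon_iA_i(h)|$, where the $\varepsilon_i$ are independent random signs. Given the processes $A_i$, choose independent variables $V_i$ with distribution functions $A_i(\cdot)/A_i(1)$, independently of the signs. Put $V_i=0$ if $A_i(1)=0$.

By Jensen's inequality we may replace $A_i(h)$ by $A_i(1)\mathbf 1_{\{V_i\le h\}}$. Condition on all the $A_i$ and $V_i$, and order the indices by $V_i$. The supremum is then at most the largest modulus of a partial sum of the $\varepsilon_iA_i(1)$. The inequalities of Doob and Khintchine bound its conditional $L^q$ norm by $K(\sum_iA_i(1)^2)^{1/2}$. Each $A_i(1)$ is dominated by a Poisson variable of mean $1$, so Minkowski's inequality gives (11).

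Now choose an integer $\ell\ge0$ with $T\le2^\ell<2T$. For an integer $k\le2^\ell$, the interval $(0,k]$ is a disjoint union of dyadic intervals of distinct lengths $2^j$, $0\le j\le\ell$. There are $2^{\ell-j}$ dyadic intervals of length $2^j$ in $(0,2^\ell]$. Thus (10) and (11) imply
$$
\Big\|\sup_{t\le T}|W(t)|\Big\|_q\le K\sqrt N\Big(2^{\ell/q}+\sum_{j=0}^\ell2^{(\ell-j)/q}\,2^{j/2}\Big)\le K\sqrt{NT},
$$
because $q>2$. This proves (1).

For $N=1$ and $T=n$, (1) bounds the $q$-th moment of the expression under the limit in (2) by $Kn^{-q/2}$. This is summable, and (2) follows. □

## 3. Speeds of fluid limits.

We return to general $C$, and make no assumption on the lifetimes unless one is stated. Realize each $Z^{(n)}$ by thinning, and write $S_n(t)$ for its state at time $nt$.

The increments of $X_n$ are non-negative. They are bounded by those of $\Pi(0,nt]/n$, which converges uniformly to $Ct$. This gives the tightness and the Lipschitz property stated in §1. Convergence to a continuous limit in the Skorokhod space is uniform.

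Let $X_n\Rightarrow X$ along a subsequence, which we do not relabel. Call $t\in(0,1)$ *regular* if $X$ is a.s. differentiable at $t$. By Fubini's theorem, almost every $t$ is regular.

**Proposition 6.** *The process $X$ is a limit in law of admissible Markov fluids. If $\lambda>0$ and $X(t)-\lambda t$ is a.s. non-decreasing, these fluids can be chosen with all speeds at least $\lambda$.* ◇

The proof rests on a sum rule which distinguishes states both by their speed and by an auxiliary, slowly changing quantity.

**Lemma 7.** *Let $t$ be regular and let $t<b\le1$. For each $u\in[t,b]$, let $H_n(u)\in\mathbb R^d$ be a Borel function of $S_n(u)$, where the function may depend on $n$ and $u$. Assume that $(X_n,H_n(t))\Rightarrow(X,H)$ and*
$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathrm E\big[|H_n(t+\delta)-H_n(t)|^2\big]=0. \tag{12}
$$
*Then the support $\Sigma$ of the law of $(X'(t),H)$ satisfies $\sum_{(v,\pi)\in\Sigma}v\le C$.* ◇

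*Proof.* Take distinct points $(v_j,\pi_j)\in\Sigma$, $j=1,\dots,k$. Let $\gamma>0$ be a lower bound for the non-zero numbers among the $|v_i-v_j|$ and $|\pi_i-\pi_j|$. Fix $0<\eta<\gamma/9$.

For small $\delta>0$, put $V_{n,\delta}=(X_n(t)-X_n(t-\delta))/\delta$, and consider the events
$$
\begin{aligned}
A_j&=\{|V_{n,\delta}-v_j|<\eta,\ \ |H_n(t)-\pi_j|<\eta\},\\
B_j&=\Big\{\sup_{0\le h\le\delta}|X_n(t+h)-X_n(t)-v_jh|\le2\eta\delta,\ \ |H_n(t+\delta)-\pi_j|\le2\eta\Big\}.
\end{aligned}
$$
The portmanteau theorem and Fatou's lemma give
$$
\liminf_{\delta\downarrow0}\liminf_{n\to\infty}\mathrm P[A_j]\ge\mathrm P\big[|X'(t)-v_j|<\eta,\ |H-\pi_j|<\eta\big]>0 .
$$
On $A_j\setminus B_j$, at least one of the inequalities
$$
\sup_{0\le h\le\delta}|X_n(t+h)-X_n(t)-hV_{n,\delta}|\ge\eta\delta,\qquad |H_n(t+\delta)-H_n(t)|\ge\eta
$$
holds. Hence the regularity of $t$ and (12) give $\lim_{\delta\downarrow0}\limsup_n\mathrm P[A_j\setminus B_j]=0$.

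We can therefore fix a small $\delta$, and then a large $n$, so that
$$
\mathrm P[B_j\mid A_j]>1-\frac1{2k}\quad(j=1,\dots,k),\qquad \mathrm P\big[\Pi(nt,n(t+\delta)]\le(C+\eta)n\delta\big]>\frac12 .
$$
The event $A_j$ belongs to $\mathcal G_{nt}$. By (T2), there is a state $s_j\le nt$ such that the copy started from $(s_j,nt)$ satisfies the two conditions defining $B_j$ with probability greater than $1-1/(2k)$.

Run these $k$ copies with the same $\Pi$. With positive probability, every copy satisfies its conditions and the window $(nt,n(t+\delta)]$ contains at most $(C+\eta)n\delta$ atoms. Fix such a realization.

Suppose that copies $i\ne j$ accept a common atom at time $n(t+h)$, with $h\le\delta$. By (T3) they have the same value of $H_n(t+\delta)$, so $|\pi_i-\pi_j|\le4\eta<\gamma$. Thus $\pi_i=\pi_j$, and consequently $|v_i-v_j|\ge\gamma$. The two copies also have the same increment over $(t+h,t+\delta]$. This increment is within $4\eta\delta$ of both $v_i(\delta-h)$ and $v_j(\delta-h)$. Therefore $\gamma(\delta-h)\le8\eta\delta$, and
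$$
h>h_0:=(1-9\eta/\gamma)\,\delta .
$$
So the $k$ copies accept pairwise disjoint sets of atoms during $(nt,n(t+h_0)]$. Counting these atoms gives
$$
\sum_{j=1}^k(v_jh_0-2\eta\delta)\le(C+\eta)\delta .
$$
Divide by $\delta$ and let $\eta\downarrow0$, to obtain $\sum_{j=1}^kv_j\le C$. □

*Proof of Proposition 6.* By Skorokhod's representation, there are versions with $\sup_t|X_n(t)-X(t)|\to0$ a.s. Choose positive numbers $\delta_n\to0$ so slowly that this supremum, divided by $\delta_n$, tends to $0$ in probability. Put $V_n(t)=(X_n(t)-X_n(t-\delta_n))/\delta_n$. Then
$$
(X_n,V_n(t))\Rightarrow(X,X'(t))\quad\text{for every regular }t. \tag{13}
$$
This statement concerns only laws, so we may return to the thinning realization.

Fix $m\in\mathbb N$ and $\varepsilon>0$, and put
$$
e_i=m\int_{I_i}\!\int_{I_i}\mathrm E\big[|X'(u)-X'(t)|\big]\,du\,dt .
$$
Continuity of translations in $L^1$ gives $\sum_{i=1}^me_i\to0$ as $m\to\infty$. Let $G_i$ be the set of regular $t\in I_i$ with
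$$
\int_{I_i}\mathrm E\big[|X'(u)-X'(t)|\big]\,du\le e_i .
$$
It has positive measure, since $e_i$ is the average of the left-hand side over $t\in I_i$.

*Construction of labels.* For $i=m,m-1,\dots,1$ we construct a time $t_i\in G_i$, a finite set $L_i$ and random labels $J_{n,i}\in L_i$. We pass to further subsequences as we go. The label $J_{n,i}$ will be a function of the path of $S_n$ on $[\frac{i-1}m,t_i]$.

Suppose that the labels $J_{n,>i}=(J_{n,i+1},\dots,J_{n,m})$ have been constructed. For $u\le i/m$, let $H_{n,i}(u)$ be their conditional law given $\mathcal G_{nu}$. We regard it as a probability vector indexed by $L_{i+1}\times\cdots\times L_m$. For $i=m$, put $H_{n,m}(u)=1$. By (T2), $H_{n,i}(u)$ is a Borel function of $S_n(u)$.

It is also a martingale in $u$. Hence $f_n(u)=\mathrm E[|H_{n,i}(u)|^2]$ is non-decreasing, is bounded by $1$, and satisfies
$$
\mathrm E\big[|H_{n,i}(u')-H_{n,i}(u)|^2\big]=f_n(u')-f_n(u),\qquad u\le u' .
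$$
By Helly's theorem, $f_n$ converges pointwise along a subsequence. The limit has at most countably many discontinuities, so we can choose a continuity point $t_i\in G_i$. Then (12) holds at $t_i$. Pass to a subsequence along which $t_i-\delta_n>(i-1)/m$ and $(X_n,H_{n,i}(t_i))\Rightarrow(X,H_i)$.

Let $\Sigma^{(i)}$ be the support of the law of $(X'(t_i),H_i)$, and put $F_i=\{(v,\pi)\in\Sigma^{(i)}\mid v>\varepsilon\}$. Lemma 7 gives
$$
\sum_{(v,\pi)\in F_i}v\le C. \tag{14}
$$
In particular $F_i$ is finite. Since it is relatively open in $\Sigma^{(i)}$, its points are isolated in $\Sigma^{(i)}$. Choose $r>0$ so that each of them is at distance greater than $2r$ from the rest of $\Sigma^{(i)}$.

Put $L_i=F_i\cup\{*\}$. Let $\ell_i$ be the map which equals $y$ on the open ball of radius $r$ about $y\in F_i$, and equals $*$ elsewhere. It is constant near every point of $\Sigma^{(i)}$. Define
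$$
J_{n,i}=\ell_i\big(V_n(t_i),H_{n,i}(t_i)\big).
$$
This completes the inductive step.

*The limiting labels.* Take a last subsequence along which $X_n$ and all the pairs $(V_n(t_i),H_{n,i}(t_i))$ converge jointly in law. By (13), the limit consists of $X$ and the pairs $(X'(t_i),H_i)$. By the continuous mapping theorem, the labels converge jointly with these variables to $J_i=\ell_i(X'(t_i),H_i)$. Almost surely,
$$
J_i=(X'(t_i),H_i)\ \text{ if }X'(t_i)>\varepsilon,\qquad J_i=*\ \text{ otherwise}. \tag{15}
$$

The labels $J_{n,\le i}=(J_{n,1},\dots,J_{n,i})$ are $\mathcal G_{nt_i}$-measurable. So, for all strings $a$ and $b$ of labels,
$$
\mathrm P[J_{n,\le i}=a,\ J_{n,>i}=b]=\mathrm E\big[\mathbf 1_{\{J_{n,\le i}=a\}}\,H_{n,i}(t_i)(b)\big].
$$
Let $n\to\infty$ and use (15). If the last entry of $a$ is $(v,\pi)\in F_i$, we obtain
$$
\mathrm P[J_{\le i}=a,\ J_{>i}=b]=\mathrm P[J_{\le i}=a]\,\pi(b). \tag{16}
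$$

*The Markov chain.* Put $\tilde J_i=(l,J_l)$, where $l$ is the largest index $l\le i$ with $J_l\ne*$. If there is no such index, put $\tilde J_i=(0,*)$. Then $\tilde J_{i+1}$ is a function of $\tilde J_i$ and $J_{i+1}$.

If $\tilde J_i=(l,(v,\pi))$, then by (16) the conditional law of $J_{i+1}$ given $J_{\le i}$ is obtained from $\pi$ by conditioning on $J_{l+1}=\cdots=J_i=*$. If $\tilde J_i=(0,*)$, the whole history $J_{\le i}$ is determined. In both cases the conditional law depends only on $i$ and $\tilde J_i$. Hence $\tilde J_1,\dots,\tilde J_m$ is a Markov chain with finitely many states.

At step $i$, give the state $(i,(v,\pi))$ the speed $v$, and give all other states the speed $0$. By (14), the resulting Markov fluid $\tilde X$ is admissible. By (15), its slope on $I_i$ differs from $X'(t_i)$ by at most $\varepsilon$. Since $t_i\in G_i$,
$$
\mathrm E\Big[\sup_{0\le t\le1}|\tilde X(t)-X(t)|\Big]\le\varepsilon+\sum_{i=1}^me_i .
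$$
Letting $\varepsilon\downarrow0$ and $m\to\infty$ proves the first assertion.

For the second, take $\varepsilon<\lambda$. Every point $(v,\pi)\in\Sigma^{(i)}$ has $v\ge\lambda$, so the label $*$ a.s. never occurs. The states of speed $0$ can then be deleted. □

*Proof of Theorem 2(i), and of necessity in (ii) and (iii).* Part (i) is Lemma 7 with $H_n\equiv0$. Necessity in (ii) is Proposition 6. For (iii), it remains to show that (5) makes $X(t)-t/\mu$ non-decreasing.

Let $\zeta_l=\tau_l-\tau_{l-1}$ be the successive lifetimes of $Z^{(n)}$. Put $k_n=\lceil2Cn\rceil+1$, $\mu_n=\sup_s\mathrm E[\xi^{(n)}_s]$ and
$$
R_n=\max_{k\le k_n}\Big|\sum_{l=1}^k\big(\zeta_l-\mathrm E[\zeta_l\mid\mathcal G_{\tau_{l-1}}]\big)\Big| .
$$
Split each $\zeta_l$ according to whether it exceeds $B>0$, and apply Doob's inequality to the bounded parts. This gives
$$
\mathrm E[R_n]\le2B\sqrt{k_n}+2k_n\sup_{s}\mathrm E\big[\xi^{(n)}_s;\ \xi^{(n)}_s>B\big].
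$$
By uniform integrability, $R_n/n\to0$ in $L^1$.

The event $\{Z^{(n)}(n)<k_n\}$ has probability tending to $1$. On this event, for all $0\le a\le b\le1$,
$$
n(b-a)\le\tau_{Z^{(n)}(nb)+1}-\tau_{Z^{(n)}(na)}\le\mu_n\big(Z^{(n)}(na,nb)+1\big)+2R_n .
$$
Dividing by $n$ and passing to the limit gives $b-a\le\mu\,(X(b)-X(a))$. □

## 4. Examples of point processes with random rates.

The constructions below divide the time axis into finely interlaced sets, one for each state. A process which arrives only during the set assigned to its state can recover that state from its last arrival time. To run at speed $v$ it needs a set of density $v/C$, which accounts for (3).

*Proof of Theorem 1(ii).* Choose $1/\mu<v_1<v_2$ with $v_1+v_2<C$, and choose $p>0$ with $p+1/v_1\le\mu$. Take disjoint closed intervals $A_1,A_2\subset(0,p)$, with $A_j$ of length greater than $pv_j/C$.

Let $\phi_j:\mathbb R\to[0,C]$ be smooth and $p$-periodic, with mean $v_j$ and support in $A_j+p\mathbb Z$. Let $\chi:\mathbb R\to[0,1]$ be smooth and $p$-periodic, with $\chi=1$ on $A_1$, $\chi=0$ on $A_2$ and $\chi(0)=1/2$. Put
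$$
w(s,t)=\chi(s)\phi_1(t)+(1-\chi(s))\phi_2(t).
$$
Then $\mathrm P[\xi_s>x]\le e^{-v_1(x-p)}$, and so $\mathrm E[\xi_s]\le p+1/v_1\le\mu$.

The first arrival falls in $A_1+p\mathbb Z$ or in $A_2+p\mathbb Z$, each with positive probability. If it falls in $A_j+p\mathbb Z$, the later arrivals form a Poisson process with intensity $\phi_j$. Thus $Z(t)/t$ converges a.s. to a variable $V$ which takes both values $v_1$ and $v_2$. By Poisson domination the convergence also holds in $L^1$. Hence $|Z(n)-\mathrm E[Z(n)]|/n\to|V-\mathrm E[V]|>0$ a.s. □

**Proposition 8.** *Let $X$ be an admissible Markov fluid whose speeds are all at least $\lambda>0$. There are smooth $w^{(n)}\in\mathcal W$ such that $X_n\Rightarrow X$ and*
$$
\mathrm P[\xi_s^{(n)}>x]\le e^{-\lambda(x-2/n)},\qquad s,x\ge0.\qquad\diamond \tag{17}
$$

*Proof.* Let $P_i$ be the transition matrix from $J_{i-1}$ to $J_i$. Divide time into the blocks $B_i=[n(i-1)/m,ni/m)$ for $i<m$, and $B_m=[n(m-1)/m,\infty)$. Divide each block into cells of length $p=1/(mn)$.

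By (3), each cell of $B_i$ contains disjoint intervals of lengths $pv_i(j)/C$, $j\in\Lambda_i$. Place them in the same way in every cell of $B_i$, and take them closed on the left and open on the right. Let $A_{i,j}$ be the union of the intervals in $B_i$ which belong to $j$.

We define $w$ on all of $[0,\infty)^2$. For $t\in A_{i,k}$, put
$$
w(s,t)=\begin{cases}
C\,\mathbf 1_{\{j=k\}},& s\in A_{i,j},\ s\ge p,\\
C\lambda\,P_i(j,k)/v_i(k),& i\ge2,\ s\in A_{i-1,j},\ s\ge p,\\
C\lambda\,\mathrm P[J_i=k]/v_i(k),&\text{for all other }s.
\end{cases}
$$
For the remaining $t$, put $w(s,t)=0$. Then $0\le w\le C$. The integral of $w(s,\cdot)$ over a cell of $B_i$ is $pv_i(j)$ in the first case and $p\lambda$ in the other two. Therefore
$$
\int_t^{t+x}w(s,u)\,du\ge\lambda(x-2p),\qquad s,t,x\ge0, \tag{18}
$$
which implies (17).

With probability tending to $1$, there is no arrival in $(0,p)$, and each block contains an arrival within time $\sqrt n$ of its beginning. Say that $B_i$ has type $k$ if its first arrival lies in $A_{i,k}$. From that arrival to the end of the block, the process accepts exactly the atoms whose times lie in $A_{i,k}$.

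Given the past, with $B_{i-1}$ of type $j$, and given the cell which contains the first arrival in $B_i$, the block $B_i$ has type $k$ with probability between $e^{-\lambda p}P_i(j,k)$ and $e^{\lambda p}P_i(j,k)$. The same holds for $B_1$ with $\mathrm P[J_1=k]$ in place of $P_i(j,k)$. Hence the sequence of types converges in law to $(J_1,\dots,J_m)$. The uniform law of large numbers for the Poisson processes on the finitely many sets $A_{i,k}$ now gives $X_n\Rightarrow X$.

It remains to make $w$ smooth. Take a smooth probability density $\psi$ supported in $(0,1)$, and put
$$
w_\varepsilon(s,t)=\iint w(s+\varepsilon x,t+\varepsilon y)\,\psi(x)\psi(y)\,dx\,dy .
$$
This function is smooth, takes values in $[0,C]$, and inherits (18). By our convention on endpoints, $w_\varepsilon(s,t)=w(s,t)$ for each fixed $(s,t)$ and all small $\varepsilon$. Only finitely many atoms occur before time $n$. We can thus choose $\varepsilon_n$ so that thinning with $w_{\varepsilon_n}$ and with $w$ gives the same process on $[0,n]$ with probability at least $1-1/n$. Take $w^{(n)}=w_{\varepsilon_n}$. □

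*Proof of sufficiency in Theorem 2(ii) and (iii).* Replacing $v_i(j)$ by $(1-\varepsilon)v_i(j)+\varepsilon C/\#\Lambda_i$ shows that every admissible Markov fluid is a limit of admissible ones with positive speeds. Convergence in law is metrizable, so Proposition 8 and a diagonal argument prove (ii), with smooth intensities and along the full sequence.

For (iii), use the same diagonal argument with $\lambda=1/\mu$. The bound (17) does not depend on the approximating fluid, and it implies (5). □

*Proof of Corollary 3.* It suffices to consider a subsequence along which $X_n\Rightarrow X$. The variables $X_n(1)$ are bounded in $L^4$. Hence $\mathrm E[X_n(t)]\to\mathrm E[X(t)]$ uniformly in $t$, and the normalized $L^2$ norm in the corollary converges to
$$
\Big\|\sup_{(t_1,t_2)\in\Delta_1}\Big|\int_{t_1}^{t_2}\big(X'(t)-\mathrm E[X'(t)]\big)\,dt\Big|\Big\|_2\le\int_0^1\big\|X'(t)-\mathrm E[X'(t)]\big\|_2\,dt .
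$$
We showed in §3 that (5) implies $X'(t)\ge1/\mu$. By (4), for almost every $t$, either $X'(t)$ is a.s. constant or it takes its values in $[1/\mu,C-1/\mu]$. In both cases its standard deviation is at most $(C/2-1/\mu)_+$.

For $C\mu>2$, equality holds for the fluid with $m=1$ and two equally likely states of speeds $1/\mu$ and $C-1/\mu$. Proposition 8 supplies the required sequence. □

For a single intensity, the sum rule describes all possible asymptotic rates.

**Theorem 9.** *A probability measure $\nu$ on $[0,\infty)$ is the law of the a.s. limit of $Z(t)/t$, for some Borel intensity $w\in\mathcal W$, if and only if $\sum_{v\in\operatorname{supp}\nu}v\le C$.* ◇

*Proof.* If $Z(t)/t\to V$ a.s., then $X(t)=Vt$ is a fluid limit, and (4) applies.

Conversely, let $v_1,v_2,\dots$ be the positive points of the support, and let $p_j=\nu(\{v_j\})$. Take disjoint $1$-periodic Borel sets $A_j\subset(0,\infty)$ of densities $v_j/C$. Put $w(s,t)=C\mathbf 1_{A_j}(t)$ for $s\in A_j$, and $w(s,t)=0$ for the other $s>0$.

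For $s=0$, put $w(0,t)=C\mathbf 1_{A_j}(t)$ on $[a_{j-1},a_j)$, and $w(0,t)=0$ for $t\ge\sup_ja_j$. Here $a_0=0$, and the $a_j$ are chosen successively so that
$$
\mathrm P[\tau_1\ge a_j]=1-p_1-\cdots-p_j ,
$$
with $a_j=\infty$ if the right-hand side vanishes. The first arrival lies in $A_j$ with probability $p_j$, and in that case $Z(t)/t\to v_j$. With the remaining probability $\nu(\{0\})$, there is no arrival. □

*Remark.* The moment assumptions cannot simply be dropped. Let $C=1$. Let the $Z^{(n)}$ be independent ordinary renewal processes with lifetimes $\zeta+n\beta$, where $\zeta$ is exponential with mean $1$ and $\beta$ is an independent Bernoulli variable with mean $n^{-\alpha}$, $\alpha\ge1$. The hazard rate is at most $1$, and the mean lifetime is at most $2$.

With probability of order $n^{1-\alpha}$, a lifetime longer than $n$ begins before time $n/2$ and leaves $(n/2,n]$ empty. On the other hand, $\mathrm E[Z^{(n)}(n/2,n)]$ is of order $n$. For $\alpha=2$ the second moments are bounded, and (2) fails by the second Borel–Cantelli lemma. Thus Theorem 1(i) does not extend to $q=2$. For $\alpha=1$ the convergence fails in probability, so Corollary 3 is false without the uniform integrability in (5).
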